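# Asymptotic learning curves of kernel methods on rough data manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

How smooth must a data manifold be for its dimension to set the speed of learning? In the kernel Teacher-Student problem on a flat space of dimension $d$, the test error decays as $n^{-\beta}$ with $\beta=\frac1d\min(\alpha_T-d,2\alpha_S)$, where $\alpha_T$ and $\alpha_S$ describe the Fourier tails of the two kernels. We compute $\beta$ when the data lie on a hypersurface of finite smoothness $s>1$, such as the graph of a Gaussian random field, in the range $\alpha_T-d>\alpha_S$. If $s>\alpha_S/2$, the manifold acts as a second Teacher and a third term $2s$ enters the minimum. If $s<\alpha_S/2$, the labels also constrain derivatives transverse to the manifold, each on its own length scale. The exponent is then given by an explicit product formula. It is not monotone in $s$, so that a rougher manifold can be easier to learn on. For a Laplace Student and a Gaussian Teacher in $d=2$ we find $\beta=\max(s,3-s)$ for $1<s\le3$, $s\neq3/2$. We prove matching upper and lower bounds on the exponent. All these manifolds have the same nearest-neighbor dimension.

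## 1 Introduction

The test error of kernel regression often decays as a power $n^{-\beta}$ of the number of examples. Spigler, Geiger and Wyart [1] studied this decay in a model where a Teacher kernel generates a Gaussian random field and a Student kernel interpolates it. For data on a flat $d$-dimensional lattice they obtained

$$\beta_{\rm flat}=\frac1d\min(\alpha_T-d,\,2\alpha_S).\tag{1}$$

They argued that for real data $d$ should be read as the dimension of the data manifold, measured through the distance between nearest neighbors.

This model gives the target a tunable smoothness, but keeps the manifold perfectly smooth. Yet the coordinates of an image are, like its label, functions of latent variables, and there is little reason to expect them to be smoother. It is thus natural to ask what becomes of Eq. (1) when the embedding has a smoothness exponent $s$ of its own.

In Section 3 we define such a model. In Section 4 we show that, for $\alpha_T-d>\alpha_S$ and all but finitely many $s>1$,

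$$\beta=\frac1d\Big[\alpha_S+\theta\,\min\big(\alpha_T-d-\alpha_S,\ \ \alpha_S-2j,\ \ 2s+2j-\alpha_S\big)\Big],\tag{2}$$

where

$$j=\max\big(0,\lceil\alpha_S/2-s\rceil\big),\qquad \theta=\prod_{k=0}^{j-1}\frac{\alpha_S-2k-2s}{\alpha_S-2k-2}.\tag{3}$$

Two quantities have no counterpart in flat space. (i) The integer $j$ counts the transverse derivatives of the target that the Student recovers from its values on the manifold. (ii) The exponent $\theta\le1$ says that the last of these derivatives is resolved only on the length $\delta^\theta$, where $\delta=n^{-1/d}$ is the spacing of the data.

In Section 5 we draw the consequences for the notion of effective dimension. The proofs are in the appendices.

## 2 Related works

Eq. (1) builds on the theory of kriging [2], and agrees with the spectral approximation of [3]. In approximation theory, exponents above $\alpha_S/d$ are known as *superconvergence*. They were obtained in [4] by a duality argument, which we also use. Recent work proves intermediate rates [5] and sharp inverse statements [6]. These results tie the rate to the decay of the target's coefficients in the eigenbasis of the kernel. They leave open what that decay is for a given target and a given geometry, which is the difficulty here.

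Kernels restricted to smooth embedded manifolds are analyzed in [7, 8]. A boundary is known to reduce the rate for smooth targets [9], and [10] studies worst-case notions of dimension on irregular supports. Our manifolds have no boundary and an integer dimension. We know of no earlier determination of the exponent as a function of the smoothness of the embedding.

Several ingredients have precedents in other fields. Fast oscillations of a boundary can force normal derivatives to vanish, as in the Babuška-type paradoxes of [11, 12]. Our threshold $s=3/2$ in $d=2$ is the critical exponent found in [11] for the biharmonic operator. Lemma 2 is an analogue of the Norris lemma for Hölder-rough paths [13], and polynomial inequalities are a classical tool for traces on irregular sets [14]. The proof of Lemma 3 combines Nirenberg's tangential translations [15] with a scale-dependent change of variables, in the spirit of [16].

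## 3 The Teacher-Student problem on a rough manifold

As in [1] we work in a periodic box. Let $\mathbb T=\mathbb R/\mathbb Z$ and write $x=(y,z)\in\mathbb T^d\times\mathbb T$.

**Manifold.** The data lie on the graph $\Gamma=\{(y,\varphi(y))\}$ of a periodic real function $\varphi$. We say that $\Gamma$ has *smoothness exactly $s$*, with $s>1$, if:

1. $\varphi\in C^{s_1}$ for every $s_1<s$.
2. For every degree $q$ and every $\epsilon>0$, on every cube $Q\subset\mathbb R^d$ of small enough side $h$, all polynomials $p$ on $\mathbb R^{d+1}$ of degree at most $q$ satisfy

$$\sup_{y\in Q,\ |\zeta|\le h^s}|p(y,\varphi(y)+\zeta)|\le h^{-\epsilon}\sup_{y\in Q}|p(y,\varphi(y))|.\tag{4}$$

The first condition says that wrinkles of width $h$ have height at most about $h^s$. The second says that they are present everywhere. Both hold if the manifold is generated in the same way as the labels.

**Lemma 1.** *Let $\varphi$ be a centered stationary Gaussian field on $\mathbb T^d$ with spectrum $\asymp(1+|\xi|)^{-d-2s}$, $s>1$. Almost surely its graph has smoothness exactly $s$.* (Proof in Appendix C.)

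From now on $\Gamma$ is fixed.

**Kernels.** Both kernels are translation invariant on the ambient torus. For $w\in2\pi\mathbb Z^{d+1}$ we take

$$\tilde K_S(w)=(1+|w|^2)^{-(\alpha_S+1)/2},\qquad \tilde K_T(w)\asymp(1+|w|)^{-\alpha_T-1},$$

with $\alpha_S>d$. Their restrictions to a flat sheet $z={\rm const}$ then have the exponents $\alpha_S,\alpha_T$ of Eq. (1). The Student is a periodized Matérn kernel, and $\alpha_S=d+1$ is the Laplace kernel. We write $\alpha_T=\infty$ if $\tilde K_T$ is positive and decays faster than any power, as for the Gaussian kernel.

**Regression.** The training points are $x_i=(y_i,\varphi(y_i))$, $i=1,\dots,n$. The $y_i$ either form a cubic lattice of spacing $n^{-1/d}$ with a uniformly random offset, or are independent and uniform. Independently, the Teacher draws $Z\sim\mathcal N(0,K_T)$. The Student returns the function $\hat Z$ in the span of the $K_S(\cdot-x_i)$ that interpolates $Z$ at the $x_i$. The test error is

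$$\mathbb E\,{\rm MSE}=\mathbb E\int_{\mathbb T^d}(Z-\hat Z)^2(y,\varphi(y))\,dy .$$

## 4 Analytic asymptotics on a rough manifold

In Appendix B we prove the following.

**Theorem 1.** *Let $\Gamma$ have smoothness exactly $s>1$. Assume that $\alpha_T-d>\alpha_S$ and that $\alpha_S/2-s\notin\{0,1,2,\dots\}$. For lattice data,*

$$\mathbb E\,{\rm MSE}=n^{-\beta+o(1)},$$

*with $\beta$ given by Eqs. (2) and (3). For independent data the upper bound always holds, and the lower bound holds if $\alpha_S<2d$.*

The last condition covers the Laplace Student in every dimension $d\ge2$. The theorem has two regimes.

If $s>\alpha_S/2$, then $j=0$, $\theta=1$ and

$$\beta=\frac1d\min(\alpha_T-d,\ 2\alpha_S,\ 2s).$$

The manifold limits learning exactly as a Teacher of smoothness $s$ would, even if the actual target is analytic.

If $s<\alpha_S/2$, then $\theta<1$. The exponent stays above $\alpha_S/d$, but it returns to this value from both sides whenever $s$ approaches one of the excluded points. For a Laplace Student and a Gaussian Teacher, away from these points,

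$$d=2:\quad\beta=\max(s,\,3-s)\qquad(1<s\le3),$$

$$d=4:\quad\beta=\frac54+\frac{(5-2s)\,|2s-3|}{12}\qquad(1<s<\tfrac52).$$

Even when the Teacher is the limiting term in Eq. (2), only a fraction $\theta$ of its excess smoothness is used.

Two lemmas show where the formula comes from. Set

$$m=\frac{\alpha_S+1}2,\qquad a_k=\frac{\alpha_S}2-k,\qquad a=a_j,\qquad \sigma=\min(a,s-a),\qquad\tau=\frac{\alpha_T-d-\alpha_S}2 .$$

Then $a_k>s$ for $k<j$, and $0<a<s$. Eq. (2) reads $d\beta=\alpha_S+2\theta\min(\tau,\sigma)$.

The reproducing kernel Hilbert space (RKHS) of the Student is the Sobolev space $H^m(\mathbb T^{d+1})$. We write $\|v\|_q^2=\sum_w(1+|w|^2)^q|\tilde v(w)|^2$, and $\|\cdot\|$ for the norm of $L^2(\mathbb T^d)$. Let

$$\gamma_kv(y)=\partial_z^kv(y,\varphi(y)).$$

Let $P$ be the orthogonal projection in $H^m$ whose kernel is $\{v:\gamma_0v=0\}$. Thus $Pf$ is the function of least norm that equals $f$ on $\Gamma$: it is what the Student would learn from infinitely many data.

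**Lemma 2.** *Let $s'>s$ and $a_k>1$. For all $v\in H^m$ and all small $\ell$,*

$$\|\gamma_{k+1}v\|\le C\ell^{-s'}\big(\|\gamma_kv\|+\ell^{a_k}\|v\|_m\big).$$

*In particular, $\gamma_0v=0$ implies $\gamma_kv=0$ for all $k\le j$.* (Proof in Appendix C.)

**Lemma 3.** *For $0\le t<t'<\sigma$, $P$ is bounded from $H^{m+t'}$ to $H^{m+t}$.* (Proof in Appendix C.)

**Interpretation of Theorem 1.** The following picture is heuristic. Consider an error function that vanishes on the data and has a transverse slope of order one. It can follow the wrinkles of $\Gamma$ down to the scale $\ell_0=\delta$, at a cost $\ell_0^{s-a_0}$ in norm. Alternatively it can flatten its slope in a layer of thickness $\ell_1$, at a cost $\ell_1^{-a_1}$. Equating the costs gives the scale on which the data constrain the slope. The slope in turn constrains the second derivative, and so on:

$$\ell_{k+1}^{\,a_{k+1}}=\ell_k^{\,a_k-s}.\tag{5}$$

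The cascade stops at $k=j$, where following the wrinkles has a finite cost, and there $\ell_j=\delta^\theta$. The part of $PZ$ finer than $\ell_j$ is not learned. Its squared RKHS norm is $\ell_j^{2\min(\tau,\sigma)}$, and passing to the test error gives a further factor $\delta^{\alpha_S}$.

## 5 Effective dimension of rough manifolds

Every $\Gamma$ above is a $C^1$ manifold, bi-Lipschitz to the flat torus. Nearest neighbors are typically at a distance of order $n^{-1/d}$, so the effective dimension of [1] equals $d$ for every $s$. Comparing Eqs. (1) and (2) gives an exact criterion for this dimension to suffice. Under the hypotheses of Theorem 1,

$$\beta=\beta_{\rm flat}\quad\Longleftrightarrow\quad 2s\ge\min(\alpha_T-d,\,2\alpha_S).$$

Take a Laplace Student, a Gaussian Teacher and $d=15$, the dimension measured for MNIST in [1]. The flat exponent $32/15\approx2.13$ requires $s\ge16$. For every non-integer $s\in(1,8)$, Eq. (2) gives instead $16/15<\beta\le1.1$. The need for a smoothness of order $d$, which [1] found for the target, therefore applies to the manifold as well if one is to reach $\beta_{\rm flat}$ in this range.

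## 6 Conclusion

We have computed the learning curve exponent of kernel regression on a manifold of finite smoothness. It depends on that smoothness in a non-monotone way, because wrinkles make the target harder to fit but also carry information about its transverse derivatives. When they do, the nearest-neighbor distance is only the first of several relevant lengths.

Our result concerns periodic graphs of codimension one and determines the error up to a factor $n^{o(1)}$. We have not treated the finitely many excluded values of $s$, Teachers with $\alpha_T-d\le\alpha_S$, or the lower bound for independent data with $\alpha_S\ge2d$. Whether real datasets show these additional lengths is an open empirical question.

## Appendix A. Notation and elementary estimates

All lengths are smaller than a fixed constant. Constants in $\lesssim$ do not depend on the lengths or on $n$. *Negligible* means $O(\ell^N)$ for every $N$. The inner product of $H^m$ is $\langle\cdot,\cdot\rangle$.

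**Smoothing.** Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On either torus let $S_\ell$ be the Fourier multiplier $\chi(\ell|w|)$, and let $\Delta_\ell=S_\ell-S_{2\ell}$. Let $\Pi_\ell$ be the space of real functions of $y$ with frequencies $|\xi|\le2/\ell$. Define

$$\varphi_\ell=S_\ell\varphi,\qquad\rho_\ell=z-\varphi_\ell(y)\in[-\tfrac12,\tfrac12),\qquad\chi_\ell=\chi(\rho_\ell/\ell),\qquad\gamma_k^\ell v=\partial_z^kv(y,\varphi_\ell(y)).$$

Throughout, $\max(a,\frac{1+s}2)<s_1<s$ and $c_0=\frac12\min(s-1,1)$. The Hölder regularity of $\varphi$ gives, for $\ell\le L$,

$$\begin{gathered}|\varphi-\varphi_L|\lesssim L^{s_1},\qquad|\nabla^i(\varphi_\ell-\varphi_L)|\lesssim\ell^{-i}L^{s_1}\quad(i\ge0),\\ |\nabla\varphi_L|\lesssim1,\qquad|\nabla^i\varphi_L|\lesssim L^{1+c_0-i}\quad(i\ge2).\end{gathered}\tag{6}$$

In particular $\chi_\ell=1$ near $\Gamma$.

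**Traces.** Fix an integer $M\ge2m$. Set $\mathcal N(v)=\big\|\sup_z|v(\cdot,z)|\big\|$ and $[v]_\ell=\sum_{i\le M}\ell^i\mathcal N(\nabla^iv)$. Integrating along vertical lines gives $\mathcal N(v)^2\le\|v\|_0^2+2\|v\|_0\|\partial_zv\|_0$. Hence, with a dyadic decomposition in the second line,

$$\begin{aligned}[\partial_z^kv]_\ell&\lesssim\ell^{-k-1/2}\|v\|_0&&\text{if $v$ has frequencies }\le2/\ell,\\ \mathcal N(\partial_z^kv)&\lesssim\ell^{a_k+t}\|v\|_{m+t}&&\text{if $v$ has frequencies }\ge1/(2\ell)\text{ and }a_k+t>0.\end{aligned}\tag{7}$$

So $\gamma_k$ is bounded from $H^{m+t}$ to $L^2$ whenever $a_k+t>0$.

If $0<b<\min(a+t,1)$, then $H^{m+t}(\mathbb T)\subset C^{j+b}(\mathbb T)$. Taylor's formula in $z$ gives, for $k\le j$,

$$\|\gamma_k^Lv-\gamma_kv\|\lesssim\sum_{i=k+1}^jL^{s_1(i-k)}\|\gamma_iv\|+L^{s_1(j-k)+a+t+\kappa}\|v\|_{m+t},\tag{8}$$

where $\kappa=s_1b-a-t$. For $0\le t<s-a$ we have $s\min(a+t,1)>a+t$. We can thus choose $s_1$ and $b$ so that $\kappa>0$, and we always do. This choice keeps $\kappa$ bounded below for $t$ in a compact subset of $[0,s-a)$.

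**Layers.** Let $L^{s_1}\le r\le L$ and $|t|\le m$. For $g$ smooth near the support of $\chi_r$,

$$\|\chi_r\rho_L^kg\|_{m-t}\lesssim r^{t-a_k}[g]_r,\qquad\|\chi_r(\rho_L^k-\rho_r^k)g\|_{m-t}\lesssim L^{s_1}r^{t-a_k-1}[g]_r .\tag{9}$$

Indeed, the support has vertical thickness $O(r)$. On it $\rho_L=O(r)$ and $\rho_L-\rho_r=O(L^{s_1})$, and by (6) each derivative costs at most a factor $O(1/r)$. This proves the corresponding bounds in $H^0$ and $H^M$, and interpolation gives (9). Define

$$J_\ell\psi=\ell^a\chi_\ell\,\rho_\ell^j\,\psi,\qquad\psi\in\Pi_\ell .$$

The same argument gives $\|J_\ell\psi\|_q\lesssim\ell^{m-q}\|\psi\|$ for every $q\ge0$.

**The functional $\mu_f$.** Let $\mu_f(v)=\langle Pf,v\rangle$. It depends only on the restriction of $v$ to $\Gamma$, so it is defined for any $v$ that is smooth near $\Gamma$, and we may insert cutoffs $\chi_r$ freely. It satisfies $|\mu_f(v)|\le\|Pf\|_{m+t}\|v\|_{m-t}$. For $0\le t<a$, $L^{s_1}\le r\le L$ and smooth $v$, we claim that

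$$\Big|\mu_f(v)-\sum_{k\le j}\frac{\mu_f(\rho_L^k\,\gamma_k^Lv)}{k!}\Big|\lesssim L^{s_1}r^{t-a}\,[\partial_z^{j+1}v]_r\,\|Pf\|_{m+t}.\tag{10}$$

The Taylor remainder of $v$ at $z=\varphi_L(y)$ is $\rho_L^{j+1}g$, where $[g]_r\lesssim[\partial_z^{j+1}v]_r$ by the integral formula and (6). On $\Gamma$ this remainder equals the telescoping series

$$\chi_r(\rho_L^{j+1}-\rho_r^{j+1})g+\sum_{h=r/2,\,r/4,\dots}\chi_h(\rho_{2h}^{j+1}-\rho_h^{j+1})g .$$

By (9) the series converges in $H^m$, because $s_1>a$. Its norm in $H^{m-t}$ is $\lesssim L^{s_1}r^{t-a}[g]_r$. This proves (10).

## Appendix B. Proof of theorem

We need three more lemmas, proved in Appendix C.

**Lemma 4.** *Let $\epsilon>0$. Except on an event of probability $O(n^{-N})$ for every $N$, each $v\in H^m$ that vanishes at the training points satisfies $\|\gamma_0v\|^2\le n^{-\alpha_S/d+\epsilon}\|v\|_m^2$.*

**Lemma 5.** *(a) There are a Fourier mode $f$ and unit vectors $\psi_\ell\in\Pi_\ell$ with $|\mu_f(J_\ell\psi_\ell)|\ge\ell^{\sigma+o(1)}$ as $\ell\to0$.*

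*(b) Uniformly over unit $\psi$ with frequencies $1/\ell\le|\xi|\le2/\ell$, we have $\|PJ_\ell\psi\|_m\ge\ell^{o(1)}$.*

**Lemma 6.** *For every $\theta'>\theta$ there is $\eta>0$ with the following property. For every small $\ell$ and every unit $\psi\in\Pi_\ell$ there is a smooth $v$ with*

$$\|v-J_\ell\psi\|_{m-t}\lesssim\ell^{t+\eta}\quad(0\le t\le m),\qquad\|\gamma_0v\|\lesssim\ell^{a_0/\theta'} .$$

Let $(f_w)$ be the real orthonormal Fourier basis of $L^2(\mathbb T^{d+1})$. Define

$$\|v\|_{(\lambda)}^2=\|v\|_m^2+\lambda^{-1}\|\gamma_0v\|^2,\qquad e_f(\lambda)=\max_{\|v\|_{(\lambda)}\le1}\mu_f(v)^2,\qquad e(\lambda)=\sum_w\tilde K_T(w)\,e_{f_w}(\lambda).$$

Steps 1 and 2 show that, as $\lambda\to0$,

$$e(\lambda)=\lambda^{\theta\min(\tau,\sigma)/a_0+o(1)}.\tag{11}$$

Steps 3 and 4 show that the test error is $n^{o(1)}\lambda e(\lambda)$ at $\lambda=n^{-\alpha_S/d}$, which is the theorem.

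**Step 1: upper bound on $e$.** Let $\|v\|_{(\lambda)}\le1$ and $\ell_0=\lambda^{1/\alpha_S}$, so that $\|\gamma_0v\|\le\ell_0^{a_0}$. Define increasing lengths $\ell_1,\dots,\ell_j$ by (5), with $s$ replaced by a slightly larger $s'$. Then $\ell:=\ell_j=\ell_0^{\theta'}$, where $\theta'\to\theta$ as $s'\to s$. Lemma 2 and induction give $\|\gamma_kv\|\lesssim\ell_k^{a_k}\le\ell^{a_k}$ for $k\le j$. By (7) and (8) with $t=0$,

$$\|\gamma_k^\ell S_\ell v\|\lesssim\ell^{a_k}\qquad(k\le j).$$

Let $0\le t<\sigma$ and $\|Pf\|_{m+t}\le1$. First, $|\mu_f((1-S_\ell)v)|\lesssim\ell^t$. Next apply (10) to $S_\ell v$ with $L=r=\ell$. Summing (7) over dyadic frequencies gives $[\partial_z^{j+1}S_\ell v]_\ell\lesssim(1+\ell^{a-1})\log(1/\ell)$. Since $s_1>\max(a,1)$, the remainder in (10) is $O(\ell^t)$.

The function $\gamma_k^\ell S_\ell v$ has $H^q$ norm $O(\ell^{-q-k-1})$ for all $q$. For any $\epsilon>0$ it therefore belongs to $\Pi_{\ell^{1+\epsilon}}$ up to a term negligible in every Sobolev norm. By (9), each main term in (10) is $O(\ell^{t-\epsilon a_0})$. We conclude that, uniformly in $f$,

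$$e_f(\lambda)\le\lambda^{\theta t/a_0-o(1)}\|Pf\|_{m+t}^2 .$$

Now take $t<t'<\min(\tau,\sigma)$. We have $Pf_w=P(\chi_hf_w)$ with $h\asymp(1+|w|)^{-1}$. Lemma 3 and (9) give $\|Pf_w\|_{m+t}\lesssim(1+|w|)^{a_0+t'}$. As $t'<\tau$,

$$\sum_w\tilde K_T(w)\|Pf_w\|_{m+t}^2<\infty.\tag{12}$$

This proves the upper bound in (11).

**Step 2: lower bound on $e$.** Fix $\theta'>\theta$ and write $\lambda=\ell^{\alpha_S/\theta'}$. The functions $v$ of Lemma 6 satisfy $\|v\|_{(\lambda)}\lesssim1$.

Take $f$ and $\psi_\ell$ from Lemma 5(a), and $t\in(\max(0,\sigma-\eta),\sigma)$. By Lemma 3, $|\mu_f(v)|\ge\ell^{\sigma+o(1)}-O(\ell^{t+\eta})$. Hence $e(\lambda)\ge\ell^{2\sigma+o(1)}$.

Suppose next that $\alpha_T<\infty$. Take $\psi$ as in Lemma 5(b), and let $g=PJ_\ell\psi$. Then

$$\mu_{J_\ell\psi}(v)=\langle g,v\rangle\ge\|g\|_m^2-O(\ell^\eta)\|g\|_m,$$

so $e_{J_\ell\psi}(\lambda)\ge\ell^{o(1)}$. These $\psi$ span a space of dimension $\asymp\ell^{-d}$. Let $(\psi_i)$ be an orthonormal basis of it.

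The number $e(\lambda)$ is the trace of the nonnegative quadratic form $f\mapsto e_f(\lambda)$ on the RKHS of the Teacher, which is $H^{m+\tau+d/2}$ with an equivalent norm. As a map into this space, $J_\ell$ has squared norm $\lesssim\ell^{-2\tau-d}$. Therefore

$$\ell^{-d+o(1)}\le\sum_ie_{J_\ell\psi_i}(\lambda)\lesssim\ell^{-2\tau-d}e(\lambda),$$

so $e(\lambda)\ge\ell^{2\tau+o(1)}$. Letting $\theta'\downarrow\theta$ completes the proof of (11).

**Step 3: upper bound on the error.** For $f\in H^m$ with interpolant $\hat f$, let $u_f=Pf-\hat f$. Since $Pf=f$ on $\Gamma$, expanding $K_T$ in the Fourier basis gives

$$\mathbb E\,{\rm MSE}=\sum_w\tilde K_T(w)\,\mathbb E\|\gamma_0u_{f_w}\|^2 .$$

If $v$ vanishes at the training points, then $\langle\hat f,v\rangle=0$ and $\mu_f(v)=\langle u_f,v\rangle$. Taking $v=u_f$ gives $\|u_f\|_m^2\le\frac12e_f(\lambda)+\frac12\|u_f\|_{(\lambda)}^2$. Thus, for every $\lambda>0$,

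$$\|u_f\|_m^2\le e_f(\lambda)+\lambda^{-1}\|\gamma_0u_f\|^2 .\tag{13}$$

Let $\lambda=2n^{-\alpha_S/d+\epsilon}$. On the event of Lemma 4, $\|\gamma_0u_f\|^2\le\frac\lambda2\|u_f\|_m^2$, and (13) yields $\|\gamma_0u_f\|^2\le\lambda e_f(\lambda)$. Off this event we use $\|\gamma_0u_f\|\lesssim\|Pf\|_m$ and (12). So $\mathbb E\,{\rm MSE}\le\lambda e(\lambda)+O(n^{-N})$ for all $N$. As $\epsilon$ is arbitrary, $\mathbb E\,{\rm MSE}\le n^{-\beta+o(1)}$.

**Step 4: lower bound on the error.** Let $h=cn^{-1/d}$, with $c$ a small constant, and $\lambda=h^{\alpha_S}$. Choose $v$ with $\|v\|_{(\lambda)}=1$ and $\mu_f(v)=e_f(\lambda)^{1/2}$. This function does not depend on the training set.

Let $r_i$ be the minimum of $h$ and half the distance from $y_i$ to its nearest neighbor. Fix a smooth bump $B$ supported in the unit ball, with $B(0)=1$, and set

$$v^\sharp(x)=\sum_iv(x_i)\,B\big((x-x_i)/r_i\big).$$

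The supports are disjoint, so $\|v^\sharp\|_q^2\lesssim\sum_iv(x_i)^2r_i^{d+1-2q}$ for $q=0$ and $q=M$. By interpolation of weighted $\ell^2$ spaces the same holds for $q=m$. Also $\|\gamma_0v^\sharp\|^2\lesssim\sum_iv(x_i)^2r_i^d$. Hence

$$\|v^\sharp\|_{(\lambda)}^2\lesssim\sum_iv(x_i)^2\,r_i^{d-\alpha_S}.$$

On the lattice $r_i=h$. For independent data with $\alpha_S<2d$,

$$\mathbb E\big[r_i^{d-\alpha_S}\,\big|\,y_i\big]\lesssim h^{d-\alpha_S}+n\int_0^{2h}r^{2d-\alpha_S-1}dr\lesssim h^{d-\alpha_S}.$$

In both cases each $y_i$ is uniform, so $\mathbb E\|v^\sharp\|_{(\lambda)}^2\lesssim nh^{d-\alpha_S}\|\gamma_0v\|^2\le c^d$. Fix $c$ so that this expectation is at most $1/4$.

Since $v-v^\sharp$ vanishes at the training points,

$$e_f(\lambda)^{1/2}=\mathbb E\big[\langle u_f,v-v^\sharp\rangle+\mu_f(v^\sharp)\big]\le\tfrac32\big(\mathbb E\|u_f\|_m^2\big)^{1/2}+\tfrac12e_f(\lambda)^{1/2}.$$

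Thus $\mathbb E\|u_f\|_m^2\ge e_f(\lambda)/9$. Apply (13) at $\lambda^{1+\epsilon}$ and sum over the modes:

$$\mathbb E\,{\rm MSE}\ge\lambda^{1+\epsilon}\big(e(\lambda)/9-e(\lambda^{1+\epsilon})\big).$$

The exponent in (11) is positive, so the subtracted term is $o(e(\lambda))$. As $\epsilon$ is arbitrary, $\mathbb E\,{\rm MSE}\ge n^{-\beta-o(1)}$. ∎

## Appendix C. Proofs of lemmas

### Proof of Lemma 1

Condition 1 is the standard Hölder regularity of such a field. For condition 2, fix $q\ge1$ and $\epsilon$, and let $q'=q\lceil s\rceil$. Consider a dyadic cube $y_0+h[0,1]^d$. Let $\Phi$ be the Taylor polynomial of $\varphi$ at $y_0$ of degree $\lceil s\rceil-1$, and set

$$X(u)=h^{-s}(\varphi-\Phi)(y_0+hu).$$

Almost surely, for all small $h$ and all such cubes, $|X|\le R:=h^{-\epsilon/(2q')}$ on $[-4,4]^d$. A polynomial $p$ of degree at most $q$ becomes

$$\pi(u,\zeta)=p\big(y_0+hu,\ \Phi(y_0+hu)+h^s\zeta\big),$$

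which has degree at most $q'$. Call $\pi$ *unit* if its coefficient vector has norm one.

It suffices to show that almost surely, for all small dyadic cubes and all unit $\pi$,

$$\sup_{u\in[0,1]^d}|\pi(u,X(u))|\ge h^\epsilon.\tag{14}$$

Indeed, every cube contains a dyadic cube of at least a quarter of its side, and for unit $\pi$ the left side of (4) is $\lesssim R^{q'}=h^{-\epsilon/2}$. This gives (4) with $2\epsilon$ in place of $\epsilon$.

Fix disjoint finite sets $U_1,\dots,U_N\subset(0,1)^d$, none of which lies in the zero set of a nonzero polynomial of degree at most $q'$. Let $U$ be their union. We first show that the Gaussian vector $(X(u))_{u\in U}$ has a density bounded uniformly in the cube.

The Cameron-Martin space of $\varphi$ is $H^{s+d/2}(\mathbb T^d)$. Given a vector $(c_u)$, place disjoint bumps of height $h^sc_u$ and width $\asymp h$ at the points $y_0+hu$, away from $y_0$. Their sum has Cameron-Martin norm $O(|c|)$, and the linear functional $\sum_uc_uX(u)$ takes the value $|c|^2$ on it. So this functional has variance $\gtrsim|c|^2$, which bounds the density and its marginals.

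For a fixed unit $\pi$, each $U_i$ contains a point $u$ at which the coefficients of $\pi(u,\cdot)$ have norm $\gtrsim1$. By the one-dimensional Remez inequality, the set $\{|\zeta|\le R:|\pi(u,\zeta)|\le2h^\epsilon\}$ has length $\lesssim Rh^{\epsilon/q'}=h^{\epsilon/(2q')}$. The probability that $X$ falls in this set at all $N$ selected points is $\lesssim h^{N\epsilon/(2q')}$.

Take a net of unit polynomials of mesh $\asymp h^{2\epsilon}$. It has $O(h^{-2\epsilon D})$ elements, where $D$ is the dimension of the polynomial space. If (14) fails while $|X|\le R$, the event just considered occurs for an element of the net. There are $h^{-d}$ cubes, so the total probability at scale $h$ is $\lesssim h^{N\epsilon/(2q')-2\epsilon D-d}$. For large $N$ this is summable over dyadic $h$, and the Borel-Cantelli lemma concludes. ∎

### Proof of Lemmas 2 and 4

**Polynomials.** Let $p$ have degree at most $q$, let $Q$ have side $h$, and put $N_Q=\sup_Q|\gamma_0p|$. For every $\epsilon>0$,

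$$\sup_Q|\gamma_1p|\lesssim h^{-s-\epsilon}N_Q,\qquad\sup_Q|\nabla\gamma_0p|\lesssim h^{-1-\epsilon}N_Q .\tag{15}$$

To see this, take $\Phi$ as above and $s_1$ close to $s$, so that $|\varphi-\Phi|+h|\nabla(\varphi-\Phi)|\le Ch^{s_1}$ on $Q$. By (4) and polynomial growth in $\zeta$, the polynomial $p(y,\Phi(y)+\zeta)$ is $O(h^{-\epsilon/2-q(s-s_1)}N_Q)$ on $Q\times[-Ch^{s_1},Ch^{s_1}]$. Markov's inequality on this box and the chain rule give (15).

It follows that $|\gamma_0p|\ge N_Q/2$ on a subcube of side $\gtrsim h^{1+\epsilon}$. In particular $|Q|N_Q^2\lesssim h^{-d\epsilon}\int_Q(\gamma_0p)^2$.

**Band-limited functions.** Let $g$ have frequencies at most $2/\ell$ and $\|g\|_0\le1$. Partition $\mathbb T^d$ into cubes $Q$ of side $h\asymp\ell^{1+\epsilon}$. Since $|\nabla^ig|\lesssim\ell^{-i-(d+1)/2}$, a Taylor polynomial of high enough degree approximates $g$ and $\nabla g$ on the part of $\Gamma$ above $Q$ to any prescribed power of $\ell$. Summing the polynomial bounds over $Q$, with $\epsilon$ small, gives for every $s'>s$ and $N$

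$$\|\gamma_1g\|\lesssim\ell^{-s'}\|\gamma_0g\|+\ell^N\|g\|_0 .\tag{16}$$

**Lemma 2.** Apply (16) to $g=S_\ell\partial_z^kv$. By (7), removing $S_\ell$ changes $\gamma_kv$ by $O(\ell^{a_k}\|v\|_m)$ and $\gamma_{k+1}v$ by $O(\ell^{a_k-1}\|v\|_m)$. This proves the inequality. If $\gamma_kv=0$ and $k<j$, choose $s<s'<a_k$ and let $\ell\to0$ to get $\gamma_{k+1}v=0$.

**Lemma 4.** Take $\ell=n^{-1/d+\epsilon'}$ with $\epsilon'$ small, and choose the exponent $\epsilon$ of the partition much smaller than $\epsilon'$. With the stated probability, every cube of side $\gtrsim h^{1+\epsilon}$ contains some $y_i$. Let $v$ vanish at the training points, with $\|v\|_m=1$. Put $g=S_\ell v$ and $g'=v-g$. Up to a negligible term,

$$\|\gamma_0g\|^2\lesssim h^d\sum_Q\max_{y_i\in Q}g(x_i)^2\le h^d\sum_Q\sup_{Q\times\mathbb T}|g'|^2\lesssim h^{-1}\big(\|g'\|_0^2+h^{2m}\|g'\|_m^2\big)\lesssim\ell^{\alpha_S-\epsilon}.$$

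The third inequality is the Sobolev embedding on ambient cubes of side $h$, valid because $m>(d+1)/2$. By (7), $\|\gamma_0g'\|^2\lesssim\ell^{\alpha_S}$. As $\epsilon$ and $\epsilon'$ are arbitrarily small, the lemma follows. ∎

### Proof of Lemma 3

Suppose that $0\le t<\sigma$, that $f\in H^{m+t'}$ for some $t'>t$, and that $Pf\in H^{m+t}$. Write $\mu=\mu_f$. For a small $\epsilon>0$ introduce the lengths

$$r=\ell^{1+2\epsilon}\ <\ R_2=\ell^{1+\epsilon}\ <\ \ell\ <\ R_1=\ell^{1-\epsilon}\ <\ L=\ell^{1-2\epsilon}.$$

We will find $\psi\in\Pi_{R_2}$ such that

$$\|\Delta_\ell Pf\|_m^2\lesssim\ell^{2t+\epsilon(a-t)}+|\mu(\rho_L^j\psi)|,\qquad\|\psi\|\lesssim r^{a+t}+L^{a+t+\kappa}.\tag{17}$$

This will hold for all $\epsilon$ below a threshold that depends only on $m$, $s$ and a lower bound for $t'-t$. In exponents, $C$ depends only on $m$ and $s$.

**Step 1: frequency cutoffs along the smoothed manifold.** For $y'\in\mathbb R^d$ let

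$$U_{y'}v(y,z)=v\big(y+y',\,z+\Psi(y)\big),\qquad\Psi(y)=\varphi_L(y+y')-\varphi_L(y).$$

In the coordinates $(y,\rho_L)$ this is a translation in $y$. Let $V_R=\int k_R(y')U_{y'}\,dy'$, where $k_R$ is the even Schwartz kernel of $S_R$ on $\mathbb R^d$. In these coordinates $V_R$ is $S_R$ acting on $y$. Let $A=V_{R_2}-V_{R_1}$. Define

$$\|v\|_{q,L}^2=\sum_w(L^{-2}+|w|^2)^q|\tilde v(w)|^2,\qquad\|v\|_*=\|v\|_{m,L}.$$

We use three properties.

(i) $V_R$ is symmetric on $L^2$, commutes with $\partial_z$, and satisfies $\gamma_k^LV_R=S_R\gamma_k^L$. By (6), the chain rule and interpolation, $U_{y'}$ and $V_R$ are uniformly bounded for $\|\cdot\|_{q,L}$, $0\le q\le M$, and for $[\cdot]_h$, $h\le L$.

(ii) If $v$ has frequencies at most $2/L$ and $\|v\|_0\le1$, then $Av$ is negligible in every Sobolev norm. Indeed, in the new coordinates $v$ has $H^q$ norm $O(L^{-q})$ for all $q$, while $A$ keeps only $y$-frequencies above $1/R_1$. Likewise $(1-V_{R_2})v$ is negligible if $v$ has frequencies at most $2/\ell$.

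(iii) With $c=c_0/M$,

$$|\langle Av,v'\rangle-\langle v,Av'\rangle|\lesssim L^c\|v\|_*\|v'\|_* .$$

To prove (iii), note that $k_{R_1}$ and $k_{R_2}$ have negligible mass outside $|y'|\le L$. Let $|y'|\le L$ and $L'=L^{1-c_0/(2M)}$. By (6), for $1\le i\le M$,

$$|\nabla^i\Psi|\lesssim L^{1+c_0-i}\le L^{c_0/2}(L')^{1-i}.$$

The chain rule shows that $U_{y'}$ has norm at most $1+O(L^{c_0/2})$ for $\|\cdot\|_{M,L'}$. It is unitary on $L^2$, so by interpolation the same bound holds for $\|\cdot\|_{m,L'}$. The bound also holds for its inverse $U_{-y'}$. Hence, for this last norm, the adjoint of $U_{y'}$ is $U_{-y'}+O(L^{c_0/2})$.

The weights of $\|\cdot\|_{m,L'}^2$ and $\|\cdot\|_m^2$ differ by at most $m(L/L')^2(L^{-2}+|w|^2)^m$, and $(L/L')^2=L^c$. Integrating against the even kernels gives (iii).

**Step 2: the tangential part.** Let $u=f-Pf$. By Lemma 2, $\gamma_ku=0$ for $k\le j$. Put $u'=(1-S_L)u$, so that $\|u'\|_*\lesssim L^t$. Decompose

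$$Pf=S_LPf+(1-S_L)f-u'$$

and pair it with $Av$. The first term is negligible, by the $L^2$ symmetry of $A$ and (ii) applied to $(1-\nabla^2)^mS_LPf$. The second is $O(L^{t'}\|v\|_*)$. For the third we use (iii). With $c_1=\min(c,t'-t)$ we obtain

$$|\mu(Av)+\langle Au',v\rangle|\lesssim L^{t+c_1}\|v\|_* .\tag{18}$$

Let $g=S_rAu'$ and $v_1=AS_rg$. Then $\|g\|_*\lesssim L^t$, and (18) with $v=S_rg$ gives

$$\|g\|_m^2\le|\mu(v_1)|+O(L^{2t+c_1}).$$

We expand $\mu(v_1)$ by (10). By (i) and (7), $[\partial_z^{j+1}v_1]_r\lesssim r^{-j-3/2}\|g\|_0\lesssim r^{-j-3/2}L^{m+t}$. As $m=a+j+\frac12$, the remainder is $O(\ell^{2t+s_1-1-C\epsilon})$.

The traces in the main terms are

$$\psi_k=\gamma_k^Lv_1=(S_{R_2}-S_{R_1})\,\gamma_k^LS_r^2Au'\in\Pi_{R_2}.$$

By (i), $\|Au'\|_{m+t}\lesssim1$, so by (7) removing $S_r^2$ changes the trace by $O(r^{a_k+t})$. By (ii), replacing $u'$ with $u$ changes it negligibly. Finally $\|\gamma_k^LAu\|\le\|\gamma_k^Lu\|$, which we bound by (8). Hence

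$$\|\psi_k\|\lesssim r^{a_k+t}+L^{s_1(j-k)+a+t+\kappa}.$$

By (9) at the scale $R_2$,

$$|\mu(\rho_L^k\psi_k)|\lesssim R_2^{t-a_k}\|\psi_k\|\lesssim\ell^{2t+\epsilon a}+\ell^{2t+\kappa+(s_1-1)(j-k)-C\epsilon}.\tag{19}$$

Set $\psi=\psi_j$ and use (19) for $k<j$. For small $\epsilon$ we get

$$\|g\|_m^2\lesssim\ell^{2t+\epsilon a}+|\mu(\rho_L^j\psi)|.$$

**Step 3: the transverse part.** Let $v$ have frequencies between $1/(2\ell)$ and $2/\ell$, with $\|v\|_m\le1$. By (ii), $v=Av+V_{R_1}v$ up to a negligible term. Since $S_rv=v$, (18) gives

$$|\mu(Av)|\le\|g\|_m+O(L^{t+c_1}).$$

Expand $\mu(V_{R_1}v)$ by (10), with $\ell$ in place of $r$. By (i) and (7) the remainder is $O(L^{s_1}\ell^{t-1})$. The traces $S_{R_1}\gamma_k^Lv$ lie in $\Pi_{R_1}$ and have norm $O(\ell^{a_k})$. By (9) the main terms are

$$\lesssim R_1^{t-a_k}\ell^{a_k}\le\ell^{t+\epsilon(a-t)}.$$

Taking the supremum over $v$ proves (17).

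**Step 4: iteration.** Combining (17) with (19) for $k=j$, and taking $\epsilon$ also small compared with $\kappa$, gives $\|\Delta_\ell Pf\|_m\lesssim\ell^{t+2\eta}$ for some $\eta>0$. Hence $Pf\in H^{m+t+\eta}$. The gain $\eta$ is bounded below for $t$ in a compact subset of $[0,\min(t',\sigma))$. Starting from $t=0$, finitely many steps reach any exponent below $\min(t',\sigma)$. Boundedness follows from the closed graph theorem. ∎

### Proof of Lemma 5

**(a), case $\sigma=a$.** Choose $0\le t<t'<a$ with $s_1+t-a-1>0$. By (9) and Lemma 3, for $\ell\le L\le2\ell$,

$$|\mu_f(\rho_L^j-\rho_\ell^j)|\lesssim\ell^{s_1+t-a-1}\|f\|_{m+t'}.$$

So $\Lambda(f)=\lim_{\ell\to0}\mu_f(\rho_\ell^j)$ exists and is a continuous linear functional on $H^{m+t'}$.

Define $f_0$ by $\langle f_0,v\rangle=\int\gamma_jv\,dy$. Since $\gamma_j$ is bounded on $H^{m-t'}$, we have $f_0\in H^{m+t'}$. By Lemma 2, $Pf_0=f_0$, so $\Lambda(f_0)=j!\neq0$. By density, $\Lambda(f)\ne0$ for some Fourier mode $f$. With $\psi_\ell=1$ we get $|\mu_f(J_\ell\psi_\ell)|\gtrsim\ell^a$.

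**(a), case $\sigma=s-a<a$.** Since $a+\sigma=s>1$, we can choose $0\le t<t'<\sigma$ with $a+t>1$. By Lemma 3, the map $f\mapsto\gamma_{j+1}(1-P)f$ is continuous from $H^{m+t'}$ to $L^2$.

This map is not zero. For a fixed small $h_0$ let

$$\Theta=\chi_{h_0}\rho_{h_0}^{j+1}-\sum_{h=h_0/2,\,h_0/4,\dots}\chi_h(\rho_{2h}^{j+1}-\rho_h^{j+1}).$$

By (9) with $s_1>a+t'$, the series converges in $H^{m+t'}$. It vanishes on $\Gamma$, so $(1-P)\Theta=\Theta$. Near $\Gamma$ each summand is a polynomial of degree at most $j$ in $z$, so $\gamma_{j+1}\Theta=(j+1)!$.

By density there is a Fourier mode $f$ for which $u=f-Pf$ has $\gamma_{j+1}u\ne0$. Apply (16) to $S_\ell\partial_z^ju$, and use $\gamma_ju=0$ and (7):

$$\|\gamma_{j+1}S_\ell u\|\lesssim\ell^{a-s'}\|(1-S_\ell)u\|_m+o(1).$$

The left side has a positive limit and $f$ is smooth. Hence $\|(1-S_\ell)Pf\|_m\ge\ell^{\sigma+o(1)}$.

On the other hand, Lemma 3 gives $\|\Delta_\ell Pf\|_m\le\ell^{\sigma-o(1)}$. Split $1-S_\ell$ into dyadic pieces. For any $\epsilon>0$ the pieces finer than $\ell^{1+\epsilon}$ are too small to account for the lower bound, and there are only $O(\log(1/\ell))$ others. So for every small $\ell$ there is $\ell'=\ell^{1+o(1)}$ with $\|\Delta_{\ell'}Pf\|_m\ge\ell^{\sigma+o(1)}$.

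Now let $h$ be the scale at which we want the conclusion, and fix a small $\epsilon$. Choose $\ell=h^{1-2\epsilon+o(1)}$ with $\|\Delta_\ell Pf\|_m\ge\ell^{\sigma+o(1)}$. Apply (17) with $t'=\sigma+1$ and with $t\in(\sigma-\epsilon,\sigma)$ so close to $\sigma$ that $2t+\epsilon(a-t)>2\sigma$. This is possible because $a>\sigma$, and because the threshold on $\epsilon$ in (17) is then independent of $t$. We obtain $\psi\in\Pi_{R_2}\subset\Pi_h$ with

$$|\mu_f(\rho_L^j\psi)|\gtrsim h^{2\sigma},\qquad\|\psi\|\lesssim h^{s-C\epsilon}.$$

By (9), replacing $\rho_L$ with $\rho_h$ causes an error

$$\lesssim L^{s_1}h^{t-a-1}\|\psi\|\lesssim h^{2\sigma+s_1-1-C\epsilon}=o(h^{2\sigma}).$$

Therefore $|\mu_f(J_h\psi)|/\|\psi\|\gtrsim h^{a+2\sigma-s+C\epsilon}=h^{\sigma+C\epsilon}$. As $\epsilon$ is arbitrary, (a) follows.

**(b)** Let $g=PJ_\ell\psi$. By Lemma 2, $\gamma_jg=\gamma_jJ_\ell\psi=j!\,\ell^a\psi$. Let $L=\ell^{1-\epsilon}$. By (7) and (8) with $t=0$,

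$$\|\gamma_jg-\gamma_j^LS_Lg\|\lesssim L^a\|g\|_m .$$

The function $\gamma_j^LS_Lg$ has $H^q$ norm $O(L^{-q-j-1})$ for all $q$, while $\psi$ has frequencies at least $1/\ell$. Their $L^2$ inner product is therefore negligible. Pairing with $\psi$ gives $\ell^a\lesssim L^a\|g\|_m$, that is, $\|g\|_m\gtrsim\ell^{\epsilon a}$. ∎

### Proof of Lemma 6

If $j=0$, take $v=J_\ell\psi$. Otherwise choose $1<s_0<s_1<s$ and put $\eta=s_1-s_0$. Define $\ell_0<\dots<\ell_j=\ell$ by (5), with $s_0$ in place of $s$. For $s_0$ close enough to $s$ we have $\ell_0\le\ell^{1/\theta'}$. The recursion implies

$$\ell_{i'}^{\,a_{i'}}\,h^{s_0(i'-i)}\le\ell_i^{\,a_i}\qquad\text{for } i\le i'\le j,\ h\le\ell_i .\tag{20}$$

We construct polynomials $p_h$ in $z$, with coefficients depending on $y$, for $h=\ell,\ell/2,\dots$, starting from $p_\ell=\ell^a\rho_\ell^j$. While $h>\ell_0$, define $k$ by $\ell_{k-1}<h\le\ell_k$. The polynomial has the form

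$$p_h=\sum_{i=k}^jc_i(y)\,\rho_h^i .$$

Substitute $\rho_h=\rho_{h/2}+D$, where $D=\varphi_{h/2}-\varphi_h$. Then

$$p_h=\sum_{i=0}^jc_i'\,\rho_{h/2}^i,\qquad c_i'=\sum_{i'\ge\max(i,k)}\binom{i'}{i}c_{i'}D^{i'-i}.$$

Let $p_{h/2}$ be the part with $i\ge k$, and let $q_h=p_h-p_{h/2}$. The required form is preserved, because $k$ does not increase as $h$ decreases.

Measure coefficients in the norm $|c|_h=\sum_{|\nu|\le M}h^{|\nu|}\|\partial^\nu c\|_\infty/\nu!$. It is submultiplicative and increasing in $h$, and $|D|_h\lesssim h^{s_0+\eta}$ by (6). By (20), each step multiplies $\max_i|c_i|_h/\ell_i^{a_i}$ by at most $1+O(h^\eta)$. The product of these factors is bounded, so $|c_i|_h\lesssim\ell_i^{a_i}$ at every step.

By (20) again, the discarded coefficients satisfy $|c_i'|_h\lesssim\ell_k^{a_k}h^{s_1(k-i)}$ for $i<k$. We apply (9) to each of them. The term $i=k-1$ dominates, since $s_1>1$, and

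$$\|\chi_{h/2}\,q_h\psi\|_{m-t}\lesssim\ell_k^{a_k}h^{t+s_1-a_{k-1}}=h^{t+\eta}\,(\ell_{k-1}/h)^{a_{k-1}-s_0}\le h^{t+\eta}.$$

Set $v=J_\ell\psi-\sum_h\chi_{h/2}\,q_h\psi$. Summing over $h$ gives the first bound of the lemma.

On $\Gamma$ all cutoffs equal one, so $v=p_{h_*}\psi$ there, where $h_*\le\ell_0$ is the final scale. On $\Gamma$ we also have $|\rho_{h_*}|\lesssim\ell_0^{s_0}$. By (20),

$$|p_{h_*}|\lesssim\sum_i\ell_i^{a_i}\ell_0^{s_0i}\lesssim\ell_0^{a_0}\le\ell^{a_0/\theta'}\quad\text{on }\Gamma,$$

which is the second bound. ∎
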